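\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Thermodynamic Limit of the Sherrington-Kirkpatrick Model
from a Second Order Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Guerra and
Toninelli: in the Gaussian Sherrington-Kirkpatrick model, at any temperature
and external field, the quenched free energy is subadditive in the number of
sites, and the free energy per site converges, in the average and almost
surely. The same holds for the ground state energy. Taylor's formula at
infinite temperature gives subadditivity up to an error $C\beta^3$, uniformly
in the a priori weights of the configurations. Writing the noise as a sum of
two independent copies improves $C$ to $C/\sqrt2$, so the best constant is
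zero. No interpolation parameter and no Gaussian integration by parts are
needed. Convergence extends to $p$-spin models with even $p$, and to centered
i.i.d.\ couplings with finite third moment (in the average, and almost surely
if they are bounded).
\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the proof of the existence of the
thermodynamic limit in the Sherrington-Kirkpatrick (SK) model \cite{sk}. We
recover in full the four theorems of Guerra and Toninelli \cite{GT}, including
the exact inequality between finite systems, and then treat their extensions to
even $p$-spin interactions and to non-Gaussian couplings.

The difficulty is to compare a system of $N_1+N_2$ spins with two independent
systems of $N_1$ and $N_2$ spins. In \cite{GT} these are joined by a path of
Hamiltonians. The quenched free energy is differentiated along the path, the
derivative is expressed through replica overlaps by Gaussian integration by
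parts, and its sign follows from convexity. The shortest later accounts known
to us \cite{guerra,ASS,BG} put this computation into a general Gaussian
comparison or differentiation lemma. In particular, Boccagna and Gabrielli
\cite{BG} observe that it is enough to compare the variances of energy
differences, and to apply the finite temperature form of the Sudakov-Fernique
inequality, found in \cite{chatt1}. In both \cite{BG} and \cite{chatt1}, that
inequality is again proved by interpolation and integration by parts.

We keep the splitting of \cite{GT} and the comparison of variances of
\cite{BG}, and remove the analytic step. The variances determine the
coefficient of $\beta^2$ in the high temperature expansion. Hence the desired
inequality holds up to an error $C\beta^3$, whatever a priori weights are given
to the configurations. Two independent noises of strength $\beta$ add up to
one of strength $\sqrt2\beta$. In this operation the error doubles, while
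$\beta^3$ is multiplied by $2\sqrt2$. The best constant $C$ must then vanish.

This mechanism is borrowed from the central limit theorem. The exchange of
independent summands is due to Lindeberg \cite{lind}, and the gain of a factor
$1/\sqrt2$ is the basis of the proofs by contraction in Zolotarev's metric and
related ones \cite{zol,NR,ott}. In spin glasses, couplings have been exchanged
one at a time to prove universality \cite{chatt2,SV}, and to control diluted
models \cite{BGT}. Our only contribution is to use the contraction in a
one-sided form, between two different Gaussian laws, where it produces an exact
inequality. We do not know of an earlier proof along these lines. None of the
statements below is new.

Section 2 fixes the notation. Section 3 proves the four theorems, and its
central argument runs from (\ref{dist}) to (\ref{double}). Section 4 deals with
the other models, and Section 5 compares the proof with interpolation.

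\section{The Sherrington-Kirkpatrick model}

The configurations are the points $\sigma\in\{-1,1\}^N$, and the couplings
$J_{ij}$, $i<j$, are independent standard Gaussian variables. In an external
field $h\in\mathbb R$, the Hamiltonian is
\[
H_N(\sigma)=-K_N(\sigma)-h\sum_{i=1}^N\sigma_i,\qquad
K_N(\sigma)=\frac1{\sqrt N}\sum_{1\le i<j\le N}J_{ij}\sigma_i\sigma_j .
\]
For $\beta>0$, and with $E$ denoting the average over the noise, we set
\begin{align*}
Z_N(\beta,h,J)&=\sum_\sigma e^{-\beta H_N(\sigma)},&
\alpha_N(\beta,h)&=\frac1N E\ln Z_N(\beta,h,J),\\
e_N(J,h)&=-\frac1N\min_\sigma H_N(\sigma),&
e_N(h)&=E\,e_N(J,h).
\end{align*}
Thus $-\alpha_N/\beta$ is the quenched free energy per site, and $-e_N$ is the
ground state energy per site.

It is useful to allow arbitrary weights. For a real function $u$ on a finite
set of configurations, write
\[
F(u)=\ln\sum_\sigma e^{u(\sigma)},\qquad
\omega_u(\sigma)=e^{u(\sigma)-F(u)},\qquad
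\|u\|=\max_\sigma|u(\sigma)| .
\]
Then $\omega_u$ is a probability measure. We have $|F(u+v)-F(u)|\le\|v\|$,
which makes all the averages of $F$ below finite. For a centered random
function $X$ of the configuration, put
\[
D_X(\sigma,\tau)=E\bigl(X(\sigma)-X(\tau)\bigr)^2 .
\]

\section{Superadditivity and the infinite volume limit}

Fix $N=N_1+N_2$, and consider the centered Gaussian functions
\[
X(\sigma)=K_{N_1}(\sigma_1,\dots,\sigma_{N_1})
+K_{N_2}(\sigma_{N_1+1},\dots,\sigma_N),\qquad Y(\sigma)=K_N(\sigma),
\]
where the two blocks in $X$ have independent couplings. We shall show that
$EF(u+\beta X)\le EF(u+\beta Y)$ for every $u$ and $\beta$.

If $\sigma$ and $\tau$ differ at $k$ sites, then
$\sigma_i\sigma_j\ne\tau_i\tau_j$ for exactly $k(N-k)$ pairs. Let $k_1$ and
$k_2$ of these sites lie in the two blocks. The Cauchy-Schwarz inequality gives
\begin{equation}\label{dist}
D_X(\sigma,\tau)=4\Bigl(k-\frac{k_1^2}{N_1}-\frac{k_2^2}{N_2}\Bigr)
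\le4\Bigl(k-\frac{k^2}N\Bigr)=D_Y(\sigma,\tau).
\end{equation}

The first three derivatives of $\beta\mapsto F(u+\beta v)$ are the mean, the
variance and the third central moment of $v$ under $\omega_{u+\beta v}$. The
last is at most $8\|v\|^3$ in absolute value, and the variance under $\omega$
is $\frac12\sum_{\sigma,\tau}\omega(\sigma)\omega(\tau)(v(\sigma)-v(\tau))^2$.
Apply Taylor's formula at $\beta=0$ with $v=X$, and average. The linear term
disappears because $X$ is centered, and we are left with
\begin{equation}\label{taylor}
\Bigl|EF(u+\beta X)-F(u)-\frac{\beta^2}4\sum_{\sigma,\tau}
\omega_u(\sigma)\omega_u(\tau)D_X(\sigma,\tau)\Bigr|\le2\beta^3E\|X\|^3 .
\end{equation}
The same holds for $Y$. By (\ref{dist}), we obtain
\begin{equation}\label{weak}
EF(u+\beta X)\le EF(u+\beta Y)+C\beta^3
\qquad\mbox{for all $u$ and all $\beta>0$,}
\end{equation}
with the finite constant $C=2E\|X\|^3+2E\|Y\|^3$. Its size is irrelevant,
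since $N$ is fixed.

Now let $C$ be the \emph{smallest} nonnegative constant for which (\ref{weak})
holds. Take $X,X',Y,Y'$ independent, with $X'$ a copy of $X$ and $Y'$ a copy
of $Y$. Being Gaussian, $X+X'$ has the law of $\sqrt2X$, and $Y+Y'$ has the law
of $\sqrt2Y$. We use (\ref{weak}) twice: first at fixed $X'$, with
$u+\beta X'$ in place of $u$, and then at fixed $Y$, with $u+\beta Y$ in place
of $u$. This gives
\begin{equation}\label{double}
\begin{aligned}
EF(u+\sqrt2\beta X)&=EF(u+\beta X+\beta X')\\
&\le EF(u+\beta Y+\beta X')+C\beta^3\\
&\le EF(u+\beta Y+\beta Y')+2C\beta^3\\
&=EF(u+\sqrt2\beta Y)+\frac C{\sqrt2}\,(\sqrt2\beta)^3 .
\end{aligned}
\end{equation}
So (\ref{weak}) also holds with the constant $C/\sqrt2$, and therefore $C=0$.

The model entered only through (\ref{dist}). We have thus proved the comparison
inequality of \cite{chatt1,BG} in general.

\begin{lemma}\label{comp}
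Let $X$ and $Y$ be centered Gaussian functions on a finite set, with
$D_X\le D_Y$. Then $EF(u+\beta X)\le EF(u+\beta Y)$ for every real function $u$
and every $\beta>0$.
\end{lemma}

Choose $u(\sigma)=\beta h\sum_i\sigma_i$. Then $F(u+\beta Y)=\ln Z_N$, while
the sum defining $F(u+\beta X)$ factorizes over the two blocks. This is the
main inequality.

\begin{theorem}\label{super}
For all $\beta>0$, $h\in\mathbb R$ and $N=N_1+N_2$, with $N_1,N_2\ge1$,
\[
N\alpha_N(\beta,h)\ge N_1\alpha_{N_1}(\beta,h)+N_2\alpha_{N_2}(\beta,h).
\]
\end{theorem}

The remaining steps are standard and follow the order of \cite{GT}. We include
them so that the proof is complete. Keeping in $Z_N$ only one configuration,
aligned with the field, shows that $\alpha_N\ge0$. Jensen's inequality
$E\ln Z_N\le\ln EZ_N$ shows that $\alpha_N\le\ln(2\cosh\beta h)+\beta^2/4$.
As in Fekete's lemma, cut the system into blocks of $M$ sites and a remainder.
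Theorem \ref{super} gives $N\alpha_N\ge\lfloor N/M\rfloor M\alpha_M$, so that
$\liminf_N\alpha_N\ge\alpha_M$ for every $M$. Hence we have

\begin{theorem}\label{limit}
For all $\beta>0$ and $h\in\mathbb R$,
\[
\lim_{N\to\infty}\alpha_N(\beta,h)=\sup_N\alpha_N(\beta,h)
\equiv\alpha(\beta,h)<\infty .
\]
\end{theorem}

We turn to the ground state. We have
\begin{equation}\label{bounds}
0\le\frac{\ln Z_N}{\beta N}-e_N(J,h)
=\frac1{\beta N}\ln\sum_\sigma e^{-\beta(H_N(\sigma)-\min H_N)}
\le\frac{\ln2}\beta ,
\end{equation}
because the sum lies between $1$ and $2^N$. The sum is also nonincreasing in
$\beta$, so $\alpha_N(\beta,h)/\beta$ decreases to $e_N(h)$ as
$\beta\to\infty$, uniformly in $N$. We may therefore divide by $\beta$ in
Theorems \ref{super} and \ref{limit} and let $\beta\to\infty$, with the
following result.

\begin{theorem}\label{ground}
For all $h\in\mathbb R$ and $N=N_1+N_2$, with $N_1,N_2\ge1$,
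\[
Ne_N(h)\ge N_1e_{N_1}(h)+N_2e_{N_2}(h).
\]
Moreover,
\[
\lim_{N\to\infty}e_N(h)=\sup_Ne_N(h)\equiv e_0(h)<\infty,
\]
and $\alpha(\beta,h)/\beta$ decreases to $e_0(h)$ as $\beta\to\infty$.
\end{theorem}

Finally, the average over the noise can be removed.

\begin{theorem}\label{as}
For all $\beta>0$ and $h\in\mathbb R$, almost surely,
\[
\lim_{N\to\infty}\frac1N\ln Z_N(\beta,h,J)=\alpha(\beta,h),\qquad
\lim_{N\to\infty}e_N(J,h)=e_0(h).
\]
\end{theorem}

For the proof we use the martingale method, applied to this model by Pastur and
Shcherbina \cite{PS}, in its usual exponential form \cite{azuma,kont}. Let $L$
be a function of independent variables $\xi_1,\dots,\xi_n$, with Lipschitz
constant $c_j$ in $\xi_j$. Suppose that
$E\cosh s(\xi_j-\xi_j')\le e^{bs^2}$ for all real $s$, where $\xi_j'$ is an
independent copy of $\xi_j$. This holds with $b=1$ for standard Gaussian
variables, and with $b=2B^2$ if $|\xi_j|\le B$.

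At fixed $\xi_1,\dots,\xi_{j-1}$, the $j$-th increment of the martingale
$E(L\,|\,\xi_1,\dots,\xi_j)$ has the form $g(\xi_j)-Eg(\xi_j)$, where $g$ has
Lipschitz constant $c_j$. By Jensen's inequality and symmetry,
\[
Ee^{\lambda(g(\xi_j)-Eg(\xi_j))}
\le E\cosh\lambda\bigl(g(\xi_j)-g(\xi_j')\bigr)\le e^{b\lambda^2c_j^2}.
\]
Successive conditioning gives
$Ee^{\lambda(L-EL)}\le\exp(b\lambda^2\sum_jc_j^2)$ for all real $\lambda$.
Markov's inequality, with the best $\lambda$, then gives
\begin{equation}\label{conc}
P\bigl(|L-EL|\ge N\varepsilon\bigr)
\le2\exp\Bigl(-\frac{N^2\varepsilon^2}{4b\sum_jc_j^2}\Bigr).
\end{equation}
For $L=\beta^{-1}\ln Z_N$ and for $L=Ne_N(J,h)$, each coupling has
$c_j=N^{-1/2}$, so $\sum_jc_j^2\le N/2$. The probability in (\ref{conc}) is then
at most $2e^{-N\varepsilon^2/2}$. Theorem \ref{as} follows from Theorems
\ref{limit} and \ref{ground} and the Borel-Cantelli lemma, whatever the joint
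law of the noises for different $N$.

The four theorems remain true when $h$ is replaced by an i.i.d.\ sequence of
fields $h_1,h_2,\dots$, independent of $J$, with $E|h_1|<\infty$. For the first
three, apply Lemma \ref{comp} and Jensen's inequality at fixed fields, and then
average. If the fields are bounded, (\ref{conc}) applies with $N$ further
variables having $c_j=1$, and gives the fourth. In general, setting to zero the
fields with $|h_i|>B$ changes $L/N$ by at most
$N^{-1}\sum_{i\le N}|h_i|\mathbf 1_{\{|h_i|>B\}}$. Both the mean and the almost
sure limit of this quantity equal $E|h_1|\mathbf 1_{\{|h_1|>B\}}$, which
vanishes as $B\to\infty$.

\section{The thermodynamic limit for related models}

The other models considered in \cite{GT} need no further tools. Lemma
\ref{comp} covers even $p$-spin interactions, and the expansion (\ref{taylor})
covers non-Gaussian noise.

\subsection{Even $p$-spin interactions}

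Let $p\ge2$ be even. In Derrida's model \cite{derrida}, $K_N$ is replaced by
\[
K_N^{(p)}(\sigma)=a_N\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}
\sigma_{i_1}\cdots\sigma_{i_p},\qquad a_N^2=\frac{p!}{2N^{p-1}},
\]
with independent standard Gaussian couplings. Consider first the variant
\[
\widetilde K_N(\sigma)=\frac1{\sqrt{2N^{p-1}}}\sum_{i_1,\dots,i_p=1}^N
\widetilde J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
with one such coupling for each ordered $p$-tuple. If $\sigma$ and $\tau$
differ at $k$ sites, then
\[
D_{\widetilde K_N}(\sigma,\tau)=N\psi(k/N),\qquad\psi(x)=1-(1-2x)^p .
\]
Since $\psi$ is concave, $N_1\psi(k_1/N_1)+N_2\psi(k_2/N_2)\le N\psi(k/N)$.
This replaces (\ref{dist}), and Theorems \ref{super} and \ref{limit} follow for
the variant as before.

By separating the tuples with a repeated index, we see that $\widetilde K_N$
has the law of $K_N^{(p)}+R$. Here $R$ is an independent centered Gaussian
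function, with $ER(\sigma)^2\le p(p-1)/4$. Jensen's inequality, used once under
$\omega_u$ and once under $E$, gives for every $u$
\[
0\le EF(u+\beta R)-F(u)=E\ln\sum_\sigma\omega_u(\sigma)e^{\beta R(\sigma)}
\le\frac{\beta^2p(p-1)}8 .
\]
Therefore $\alpha_N^{(p)}(\beta,h)$ has the same limit $\alpha^{(p)}(\beta,h)$
as the variant. The uniform bound (\ref{bounds}) shows that $e_N^{(p)}(h)$
converges to $\lim_{\beta\to\infty}\alpha^{(p)}(\beta,h)/\beta$. Both limits
also hold almost surely, by (\ref{conc}) and the bound $\binom Npa_N^2\le N/2$.

\subsection{Couplings with a general distribution}

Keep $p$ even, the case $p=2$ being the SK model. Let the couplings be
independent copies of a centered variable $\eta$ with $E|\eta|^3<\infty$. This
includes the symmetric laws with finite fourth moment of \cite{GT}. After
rescaling $\beta$ and $h$, and leaving aside the trivial case $\eta=0$, we may
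assume $E\eta^2=1$. For the SK model, universality under this condition is due
to Carmona and Hu \cite{CH}. We follow the argument of \cite{chatt2}.

The proof of (\ref{taylor}) did not require $X$ to be Gaussian. Apply it to a
single term $X=a_N\eta\,\sigma_{i_1}\cdots\sigma_{i_p}$, with all the other
terms of $-\beta H_N$ held fixed and included in $u$. Replacing $\eta$ by a
standard Gaussian variable $\gamma$ leaves $D_X$ unchanged. It therefore
changes $E\ln Z_N$ by at most $2\beta^3a_N^3(E|\eta|^3+E|\gamma|^3)$. Once all
$\binom Np$ couplings have been replaced, $N^{-1}E\ln Z_N$ has changed by at
most
\[
\beta^3a_N\bigl(E|\eta|^3+E|\gamma|^3\bigr),
\]
which tends to zero. So the quenched free energy per site has the same limit as
in the Gaussian model. By (\ref{bounds}), so does the average ground state
energy per site. If $\eta$ is bounded, for instance $\eta=\pm1$, then
(\ref{conc}) gives almost sure convergence of both quantities.

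\section{Conclusions and outlook}

Superadditivity in the SK model follows from the Cauchy-Schwarz inequality,
Taylor's formula, and the fact that the sum of two independent standard
Gaussian variables is Gaussian with variance two.

The proof is related to interpolation: iterating (\ref{double}) amounts to
exchanging the two noises in many small pieces. The gain is that the
intermediate systems never have to be studied. The only expansion is made at
$\beta=0$, where the state $\omega_u$ does not depend on the noise, so the
average over the noise is just a second moment. This is why there is nothing to
integrate by parts. There is also no differentiation under the expectation to
justify, and no singular factor at the ends of a path.

The convexity expressed by (\ref{dist}) is still needed, as it is in
\cite{GT}. For odd $p$ the corresponding inequality fails, and the present
argument would require a further idea.

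\end{document}
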